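# Degree-Constrained Node-Weighted Steiner Trees with Additive Degree Error Two and Cost Ratio O(log Δ)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the degree-constrained node-weighted Steiner tree problem, the input is an undirected graph with nonnegative node costs, a set of $k$ terminals, and an integer bound $d(v)\ge 2$ for each node $v$. A cheapest tree that contains the terminals and respects the bounds is sought. Ravi, Marathe, Ravi, Rosenkrantz and Hunt showed how to find a tree with degrees $O(d(v)\log k)$ and cost $O(\log k)$ times the optimum. We remove the dependence on $k$ from both guarantees. Whenever some Steiner tree respects the bounds, our deterministic polynomial-time algorithm finds one with degrees at most $d(v)+2$ and cost $O(\log\Delta)$ times the optimum, where $\Delta=\min\{k,\max_v d(v)\}$. For constant degree bounds the cost ratio is therefore constant. Unless P = NP, the ratio $O(\log \Delta)$ is best possible up to a constant factor, however much the degree bounds are violated.

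*Keywords:* Approximation algorithms, Bicriteria problems, Degree bounds, Node-weighted Steiner trees.

# 1 Introduction and Motivation

Much of the cost of a communication network lies in the equipment at its nodes, and each piece of equipment has a limited number of ports. This leads to the problem of connecting a set of terminals by a tree of least node cost, subject to a bound on the degree of every node. Deciding whether the bounds can be met at all is NP-hard, so one looks for algorithms that are approximate in both degree and cost.

Ravi, Marathe, Ravi, Rosenkrantz and Hunt [11] gave such an algorithm. For $k$ terminals it loses a factor $O(\log k)$ in each criterion. They observed that a logarithmic loss in cost is unavoidable, because the problem contains set cover. However, the trees arising from hard set cover instances have nodes of large degree, and small degree bounds exclude such trees. It is thus natural to ask whether either guarantee has to deteriorate as terminals are added.

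We show that neither does. The degree bounds can be met to within an additive two, at a cost ratio logarithmic in the largest degree bound.

The algorithm is greedy. It merges the trees of a forest, and it makes room at a node of full degree by reattaching one of that node's subtrees elsewhere. The main work lies in the analysis. The usual argument for a greedy algorithm charges the whole optimal tree each time the number of components is halved. We show that, with two spare units of degree, each node of the optimal tree is in effect charged at only $O(\log\Delta)$ price scales.

Section 2 defines the problem, Section 3 states the results, and Section 4 reviews earlier work. The algorithm and its analysis occupy Section 5. Section 6 proves the lower bound, and Section 7 lists open questions.

# 2 Basic Definitions and Problem Formulation

An instance consists of an undirected graph $G=(V,E)$, rational costs $c(v)\ge0$, integer bounds $d(v)\ge2$, and a set of $k\ge 2$ *terminals*. A *Steiner tree* is a tree in $G$ that contains every terminal. Its cost $c(T)$ is the sum of the costs of its nodes. It is *feasible* if $\deg_T(v)\le d(v)$ for all its nodes $v$. As in [11], we assume that a feasible tree exists, and we write $OPT$ for the least cost of one. In the notation of [11] this is the problem (N-DEGREE, N-TOTAL-COST, STEINER TREE).

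Every solution pays for the terminals, so in the algorithm and its analysis we set their costs to zero. Restoring these costs can only improve the ratio.

# 3 Summary of Results

## 3.1 Hardness Results

If all nodes are terminals and all bounds equal two, a feasible tree is a Hamiltonian path. Some violation of the bounds is therefore needed unless P = NP. For the cost, a theorem of Trevisan [13] gives the following.

**Proposition 3.1** *Let $\Delta$ be a sufficiently large constant. Unless* P = NP, *no polynomial-time algorithm finds a Steiner tree of cost at most $(\ln\Delta-O(\ln\ln\Delta))\,OPT$ on all instances whose degree bounds equal $\Delta$. This holds even if the output may have arbitrary degrees.*

## 3.2 Approximation Algorithms

**Theorem 3.2** *There is a deterministic polynomial-time algorithm that, given an instance with a feasible tree, outputs a Steiner tree $T$ such that*

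1. *$\deg_T(v)\le d(v)+2$ for every node $v$ of $T$, and*
2. *$c(T)\le O(\log\Delta)\cdot c(T^*)$ for every $\Delta\ge2$ and every feasible tree $T^*$ of maximum degree at most $\Delta$.*

*In particular, $c(T)\le O(\log\Delta)\cdot OPT$ for $\Delta=\min\{k,\max_v d(v)\}$.*

The last sentence holds because some optimal tree has only terminals as leaves, and such a tree has maximum degree at most $k$. The cost guarantee is thus never asymptotically weaker than that of [11]. The algorithm does not need to know $\Delta$.

Edge costs are handled by subdividing each edge with a node that carries its cost and has degree bound two.

**Corollary 3.3** *Theorem 3.2 also holds when both nodes and edges have nonnegative costs. If the degree bounds are at most a fixed constant, it gives a constant cost ratio with degrees at most $d(v)+2$.*

# 4 Related Work

The closest earlier result is Theorem 3.1 of [11]. We know of no published improvement of it for general node costs and degree bounds.

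Without degree bounds, Klein and Ravi [7] obtained the ratio $2\ln k$ by repeatedly buying a spider of least cost per merged component. Guha and Khuller [6] lowered the leading constant to about $1.35$. Angelopoulos [1] obtained the ratio $O(\log\min\{k,\alpha\})$ when the node costs differ by a factor of at most $\alpha$. Without costs, Fürer and Raghavachari [4] found Steiner trees whose maximum degree is within one of the optimum.

For edge costs, Goemans [5] and then Singh and Lau [12] found spanning trees of cost at most $OPT$ with additive degree errors two and one, respectively. For Steiner trees and forests with edge costs, Lau and Singh [9] achieve cost $2\,OPT$ with degrees at most $d(v)+3$; see also Lau and Zhou [10]. Giving each edge $uv$ the cost $c(u)+c(v)$ turns their result into one for node costs, with ratio $2\Delta$ and additive error three. Theorem 3.2 reduces this ratio to $O(\log\Delta)$ and the error to two.

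Several of our tools are borrowed.

- The greedy choice of spiders is from [7], and computing spiders by minimum-cost flow is from [11].
- The clusters of Section 5.3, and the recursive exchange that lowers a degree inside a cluster, are from [4]. We add costs to them, and process them in the order used in Knuth's generalization of Dijkstra's algorithm [8].
- Counting the pieces left by deleting the nodes of full degree goes back to Win [14] and to [4].
- Chains of exchanges through such nodes were used by Chaudhuri, Rao, Riesenfeld and Talwar [3]. Bhattacharya, Farokhnejad and Wang [2] use them to merge the trees of a degree-bounded forest in the unweighted spanning case.

# 5 Degree-Constrained Node-Weighted Steiner Trees

## 5.1 High Level Description

A *partial solution* is a forest $F$ in $G$ such that $F$ contains all terminals, $\deg_F(v)\le d(v)+2$ for all $v$, and every node of degree at most one is a terminal. To *prune* a forest is to delete nonterminals of degree at most one until none remain. We write $q$ for the number of components of $F$.

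The nodes of $F$ are *inner*, and the other nodes of $G$ are *outer*. An inner node $w$ is *saturated* if its degree is $d(w)+2$. We root each component at a node of degree at most one and write $F_u$ for the subtree below and including $u$. Every $F_u$ contains a terminal, and a saturated node $w$ has exactly $d(w)+1$ children.

The algorithm changes $F$ by *moves*. Each move has a *price* and a positive integer *gain*, and its *ratio* is the price divided by the gain. A *pair move* joins two components. A *spider move* uses one outer node to reduce the number of components, possibly by more than one. Both kinds may rearrange the existing forest.

## 5.2 The Algorithm and its Performance Guarantee

ALGORITHM-EXCHANGE-STEINER:

1. Let $F$ consist of the terminals, with no edges.
2. **While** $F$ has at least two components **do**
   - (a) Compute the pair move, if there is one, by PROCEDURE-LABEL (Section 5.3).
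   - (b) Compute all spider moves by PROCEDURE-SPIDER (Section 5.4).
   - (c) Apply a move of least ratio, and prune.
3. Output $F$.

**Proposition 5.1** *The moves can be computed in polynomial time. A move of price $p$ and gain $g$, followed by pruning, gives a partial solution with at most $q-g$ components. The nodes it adds cost at most $p$.*

This is proved in Sections 5.3 and 5.4.

For the cost analysis, fix $T^*$ and $\Delta$ as in Theorem 3.2. We may assume that $T^*$ is pruned. Root it at a leaf $r$. Then every node $v$ of $T^*$ has at most $d(v)-1$ children and at most $\Delta-1$ children.

Let $D(v)$ be the least cost of a downward path in $T^*$ from $v$ to a terminal, counting both ends. Thus $D(v)\ge c(v)$, and $D(v)=0$ at terminals. Put

$$\Gamma=100\Delta^2,\qquad \varepsilon=\frac{\ln(3/2)}{1+\ln(\Gamma+1)}.$$

Then $1/\varepsilon=O(\log\Delta)$, and

$$(1+\varepsilon)(\Gamma+1)^{\varepsilon}\le 3/2. \tag{1}$$

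For $\rho>0$, call a node $v$ of $T^*$ *near* if $D(v)\le\Delta\rho$. Define

$$\omega(x)=(x/\rho)^{\varepsilon},\qquad Z=\{v\in T^*: D(v)-c(v)\le\Delta\rho<D(v)\},$$

$$A=\rho|Z|+\sum_{v\text{ near}}c(v)\,\omega(D(v)).$$

These quantities depend on $\rho$ and $T^*$, but not on $F$.

**Lemma 5.2** *If a partial solution has $q\ge2$ components and no move of ratio at most $\rho$, then*

$$q-1\le Q(\rho):=\Delta|Z|+58A/\rho .$$

The proof takes up Sections 5.5 through 5.7. We first derive the theorem.

**Proof of Theorem 3.2:** We have $Q(\rho)\to0$ as $\rho\to\infty$, so Lemma 5.2 shows that a move exists whenever $q\ge2$. By Proposition 5.1, the algorithm stops after at most $k-1$ moves with a Steiner tree of the required degrees.

Let the moves made have prices $p_i$ and gains $g_i$. Fix $\rho$, and consider the first move of ratio greater than $\rho$, if there is one. Lemma 5.2 applies just before this move. Hence this move and all later ones have total gain at most $Q(\rho)$, and

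$$c(T)\le\sum_i p_i=\int_0^\infty\sum_{i:\,p_i/g_i>\rho}g_i\;d\rho\le\int_0^\infty Q(\rho)\,d\rho .$$

A node $v$ belongs to $Z$ for an interval of values $\rho$ of length $c(v)/\Delta$. If $c(v)>0$, the integral of $\omega(D(v))/\rho$ over the values for which $v$ is near is

$$\int_{D(v)/\Delta}^\infty\Big(\frac{D(v)}{\rho}\Big)^{\varepsilon}\frac{d\rho}{\rho}=\frac{\Delta^\varepsilon}{\varepsilon}\le\frac{3}{2\varepsilon}.$$

Therefore

$$c(T)\le\Big(\frac{\Delta+58}{\Delta}+\frac{87}{\varepsilon}\Big)c(T^*)=O(\log\Delta)\,c(T^*).\qquad\square$$

## 5.3 A Procedure to Label the Nodes

The label $\lambda(x)$ is a price at which $x$ can be made ready to accept one more edge. Each labeled node has a *base*, which is a labeled inner node. An inner node is its own base.

Two labeled nodes are in the same *cluster* if their bases are joined by a path of labeled nodes in $F$. The inner nodes of a cluster form its *core*. The core spans a subtree of $F$, and its highest node is the *top* of the cluster.

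PROCEDURE-LABEL:

1. Give label $0$ to every unsaturated inner node.
2. **While** one of the following operations is available, perform one of least value.
   - *Grow.* Take an edge $xy$ of $G$ with $x$ labeled and $y$ outer and unlabeled. The value is $\lambda(x)+c(y)$. Give $y$ this value as its label, and give it the base of $x$.
   - *Join.* Take an edge $xy$ of $G$ whose ends are in different clusters. The value is $\lambda(x)+\lambda(y)$. If the two bases lie in different components of $F$, report the pair move $xy$ and stop. Otherwise give this value as a label to every unlabeled node on the path of $F$ between the bases.

Every operation except a stopping one labels a new node. The values are nondecreasing, because a newly available operation uses the label of a newly labeled node. Let $\mu$ be the value of the stopping operation, or $\infty$ if there is none. Nodes left unlabeled get $\lambda=\infty$.

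**Lemma 5.3** *At any time, let $x$ be a node of a cluster $B$. One can compute in polynomial time a tree $R_x$ in $G[B]$ with these properties.*

1. *It contains $x$ and the core of $B$, and its outer nodes have total cost $\lambda(x)$.*
2. *After the edges of $F$ within the core are replaced by $R_x$, every node $v$ has degree at most $d(v)+2$, and $x$ has degree at most $d(x)+1$.*

We call this replacement *opening* $x$. It changes degrees only in $B$, so nodes in different clusters can be opened simultaneously.

**Proof:** We use induction on the operations. For an unsaturated inner node, take the subtree of $F$ on the core. When a core grows, each existing tree is extended by the edges of $F$ that lie in the new core but not in the old one. This does not change the effect of the replacement.

If a Grow operation labels $y$ through the edge $xy$, add this edge to $R_x$. The node $y$ then has degree one.

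Suppose a Join operation on $xy$ labels $w$. Open $x$ and $y$ in their two old clusters, and add the edge $xy$. This closes a unique cycle, which lies in the new cluster and passes through $w$. Delete a cycle edge at $w$. Now $w$ has degree $d(w)+1$, and all degrees are within the stated limits. The old clusters are disjoint, so the outer nodes used cost $\lambda(x)+\lambda(y)=\lambda(w)$. □

In particular, every finite label is the cost of a set of nodes and has polynomial size.

The pair move $xy$ opens $x$ and $y$ and adds the edge $xy$. Its price is $\mu$ and its gain is one. Lemma 5.3 proves Proposition 5.1 for this move.

For $0\le\theta<\mu$, the *state at level $\theta$* is the state after all operations of value at most $\theta$. Its labeled nodes are those with $\lambda\le\theta$, and its clusters are called *$\theta$-clusters*. The clusters of all levels form a laminar family. No operation of value at most $\theta$ is available at level $\theta$, so for every edge $xy$ of $G$:

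- **(P1)** If $y$ is outer and $\lambda(x)+c(y)<\mu$, then $\lambda(y)\le\lambda(x)+c(y)$.
- **(P2)** If $\lambda(x)+\lambda(y)\le\theta<\mu$, then $x$ and $y$ are in the same $\theta$-cluster.

Let $W_\theta$ be the set of inner nodes with label greater than $\theta$. All of them are saturated. Contracting each core in $F$ gives a rooted forest $F^\theta$, whose nodes are the $\theta$-clusters and the members of $W_\theta$.

In $F^\theta$ each $w\in W_\theta$ has $d(w)+1$ children, no two clusters are adjacent, and all roots and childless nodes are clusters. We call the childless nodes the *leaves of level $\theta$*. A leaf with top $u$ has core $V(F_u)$, so it contains a terminal.

## 5.4 A Procedure to Find Spiders

The following procedure is run for every label $\theta<\mu$, every outer node $v$ with $\lambda(v)>\theta$, and every $j\in\{2,\dots,d(v)\}$ not exceeding $q$. The state changes only at values that are labels, so this covers every level below $\mu$.

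PROCEDURE-SPIDER$(\theta,v,j)$:

1. Build a network on the nodes of $F^\theta$, a source, and the sink $v$. All arcs have capacity one.
   - There are *tree arcs* of cost zero from the source to each root, and from each node of $F^\theta$ to each of its children.
   - For a cluster $B$ and a node $y\in W_\theta\cup\{v\}$ with a neighbor in $B$, there is a *jump* from $B$ to $y$. It represents an edge $xy$ of $G$ with $x\in B$ and $\lambda(x)$ least, and it costs $\lambda(x)$.
2. Find an integral minimum-cost flow of value $j$, if one exists. Among such flows, take one with the fewest jumps.
3. Report a spider move with gain $j-1$, whose price is $c(v)$ plus the cost of the flow.

The next lemma completes the proof of Proposition 5.1.

**Lemma 5.4** *From the flow one can construct a forest that contains the terminals, has $q-j+1$ components, and has degree at most $d(u)+2$ at every node $u$. Its outer nodes cost at most the price of the move.*

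**Proof:** Give each node of $F^\theta$ at most one *pointer*. If the tree arc entering the node carries flow, its pointer is one of its outgoing arcs that carry flow. Otherwise it points to its parent, or nowhere if it is a root. The sink $v$ has no pointer. Exactly $q-j+1$ nodes, including $v$, have no pointer.

Let $J$ be the undirected multigraph with one edge for each pointer. Each edge of $F^\theta$ is used at most once, downward if it carries flow and upward if it does not. A cluster has just one incoming arc, so at most one arc with flow leaves it. Hence every jump with flow is a pointer.

We claim that $J$ is acyclic. Each node has at most one pointer, so a cycle of $J$ is a directed cycle of pointers. It contains a jump, because $F^\theta$ is a forest. Remove the flow from the arcs that the cycle traverses forward, and put one unit on the tree arcs that it traverses upward. The result is a flow of value $j$ with no greater cost and fewer jumps, a contradiction. So $J$ is a forest with $q-j+1$ components.

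Suppose $i$ jumps with flow enter $w\in W_\theta$. By flow conservation, exactly $i$ of the arcs from $w$ to its children carry flow without being the pointer of $w$. These $i$ edges are absent from $J$, so the degree of $w$ does not increase. The degree of $v$ is $j\le d(v)$.

Finally, expand the clusters. If a jump with flow leaves a cluster along the edge $xy$, open $x$ in that cluster. Every other cluster is replaced by the subtree of $F$ on its core. Lemma 5.3 gives the remaining degree bounds and the bound on the cost. □

## 5.5 Tight Sets and Critical Leaves

We now begin the proof of Lemma 5.2. Fix $F$ and $\rho$ as in that lemma, so that $\mu>\rho$. From here on, all levels lie in $[0,\rho)$, and we replace each label $\lambda(x)$ by $\min\{\lambda(x),\rho\}$. The states at these levels and property (P2) are unaffected. Property (P1) becomes

$$\lambda(y)\le\lambda(x)+c(y)\qquad\text{for every edge $xy$ with $y$ outer.} \tag{2}$$

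A *hop* is a pair $(x,y)$ in which $x\neq r$ is near and $y$ is its parent in $T^*$. We call $x$ its *tail* and $y$ its *head*. Since $D(y)-c(y)\le D(x)$, the head is near or belongs to $Z$. A node $y$ is the head of at most $\min\{d(y),\Delta\}-1$ hops. Define

$$Y_\theta=Z\cup\{y: y\text{ is near and outer, and }\lambda(y)-c(y)\le\theta<\lambda(y)\}.$$

Inequality (2) gives the following fact.

**Proposition 5.5** *If $x$ and $y$ are the ends of a hop, in either order, and $\lambda(x)\le\theta<\lambda(y)$, then $y\in W_\theta\cup Y_\theta$.* □

A hop is *crossing* at level $\theta$ if its ends $x,y$ lie in different $\theta$-clusters. In that case (P2) gives

$$\max\{\lambda(x),\lambda(y)\}\le\theta<\lambda(x)+\lambda(y). \tag{3}$$

An *exit* of a $\theta$-cluster is a hop whose tail is in the cluster and whose head is not. An exit that is not crossing has a head of label greater than $\theta$, and this head lies in $W_\theta\cup Y_\theta$.

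A leaf is *ordinary* if it is disjoint from $Z\cup\{r\}$. Starting at a near node of an ordinary leaf, we can follow hops until we take an exit. Terminals are near, so every ordinary leaf $B$ has an exit. Let $\eta(B)$ be the least label of the tail of an exit, and call the exits attaining it *cheapest*.

**Definition 5.6** An ordinary leaf $B$ of level $\theta$ is *critical* if at least one of the following holds at that level.

- (a) Some cheapest exit of $B$ is crossing.
- (b) There is a path of hops that enters $B$ by a crossing hop, stays in $B$, and then leaves by an exit $e$; and every exit of $B$ other than $e$ is crossing.

For a critical leaf, $h(B)$ is the least label of an end of a crossing hop that meets $B$.

Both $\eta(B)$ and $h(B)$ are at most $\theta$. A critical leaf is absorbed soon, in the following sense.

**Lemma 5.7** *Let $B$ be a critical leaf of level $\theta$ with top $u$. No leaf of level at least $\theta+h(B)$ has top $u$. If $u$ has a parent $w$ in $F$, then $\lambda(w)\le2\theta$.*

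**Proof:** Take a crossing hop that defines $h(B)$. The labels of its ends sum to at most $\theta+h(B)$. By (P2), at every level $\theta'\ge\theta+h(B)$ the cluster containing $B$ also contains a second $\theta$-cluster. Its core is then larger than $V(F_u)$, so it contains the parent of $u$. This proves the first claim, and also the second when $\theta+h(B)<\rho$. Otherwise $\lambda(w)\le\rho\le\theta+h(B)\le 2\theta$. □

**Definition 5.8** Let $X$ be an ordinary leaf of some level greater than $s$. A hop is *final* for $(X,s)$ if its tail lies in $X$ and has label at most $s$, and its head lies in $W_s$ or outside $X$. We call $X$ *$s$-tight* if it meets $Y_s$, or if the number of final hops is at most

$$\sum_{w\in W_s\cap X}(d(w)-1).$$

Let $m(s)$ be the largest number of pairwise disjoint $s$-tight sets.

**Lemma 5.9** *An ordinary leaf $B$ is $s$-tight for every $s<\eta(B)$. A critical leaf $B$ is $s$-tight for every $s<h(B)$.*

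**Proof:** If $s<\eta(B)$, no exit of $B$ is final. All final hops then have their heads in $W_s\cap B$, which gives the required bound.

It remains to consider a critical leaf with $\eta(B)\le s<h(B)$. An exit whose tail has label at most $s$ cannot be crossing. So (a) fails, (b) holds, and $e$ is the only final exit.

On the path in (b), both ends of the first hop have labels greater than $s$, while the tail of $e$ has label at most $s$. Let $y$ be the node just before the first node of label at most $s$. Then $y\in B$, and $y\in W_s\cup Y_s$ by Proposition 5.5.

If $y\in Y_s$, we are done. Otherwise $y\in W_s$, and the hop of the path that enters $y$ is not final, since its tail has label greater than $s$. So at most $\sum_{w\in W_s\cap B}(d(w)-1)-1$ final hops have their heads in $B$. Adding $e$ gives the bound. □

The next lemma is the central counting step.

**Lemma 5.10** *If $X$ is $s$-tight and disjoint from $Y_s$, then $X$ contains at least $|W_s\cap X|+2$ critical leaves of level $s$.*

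**Proof:** Put $P=W_s\cap X$. The nodes of $F^s$ inside $X$ consist of one node and all its descendants. Each $w\in P$ has $d(w)+1$ children, so this subtree has at least $1+\sum_{w\in P}d(w)$ leaves. All of them are ordinary.

Every final hop is an exit of an $s$-cluster in $X$. An exit of such a cluster that is not final has its head in $X\setminus(W_s\cup Y_s)$, so it is crossing at level $s$. Hence every leaf without a final exit is critical by (a). There are at most $\sum_{w\in P}(d(w)-1)$ final hops, so at least $|P|+1$ leaves have no final exit.

Suppose that exactly $|P|+1$ leaves have none. Then the count is tight: every final hop is an exit of a leaf, and no leaf has two final exits. Start at a terminal in a leaf with no final exit, and follow hops. The walk eventually leaves $X$, and up to its first final hop $e$ it stays within the $s$-clusters of $X$.

The hop $e$ is an exit of a leaf $B$ other than the starting leaf. The walk last entered $B$ by a crossing hop. All other exits of $B$ are not final, and so they are crossing. Thus $B$ is critical by (b), and it is not among the $|P|+1$ leaves already counted. □

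## 5.6 Averaging over the Levels

Call a critical leaf $B$ of level $\theta$ *slow* if $h(B)>\theta/\Gamma$, and *fast* otherwise.

Let $U$ be the set of inner nodes that are the top of a slow leaf at some level. For $u\in U$, let $\theta_u$ be the least such level. It exists because the state is constant on finitely many intervals, each closed on the left. Let $B_u$ be the corresponding leaf, and put $h_u=h(B_u)$. Then $\theta_u/\Gamma<h_u\le\theta_u$.

For each inner node that has children in $U$, declare one such child with largest $h_u$ to be *heavy*. The other members of $U$ are *light*. A leaf is *heavy* if its top is heavy. At every level $\theta$, a heavy leaf has a parent in $W_\theta$, and each member of $W_\theta$ is the parent of at most one heavy leaf.

Let $L(\theta)$ be the number of critical leaves of level $\theta$ that are not heavy. For a function $f$ of the level, write

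$$\langle f\rangle=\int_0^\rho f(\theta)\,\omega(\theta)\,d\theta .$$

We use $\langle W\rangle$ and $\langle Y\rangle$ for the functions $|W_\theta|$ and $|Y_\theta|$. Note that $\int_0^x\omega=x\,\omega(x)/(1+\varepsilon)$.

Four inequalities relate these averages.

**Claim 5.11** $\langle m\rangle\le\langle Y\rangle+\frac12\langle L\rangle$.

**Proof:** Take $m(s)$ disjoint $s$-tight sets. At most $|Y_s|$ of them meet $Y_s$. Let $X$ be one of the others. By Lemma 5.10 it contains at least $|W_s\cap X|+2$ critical leaves. Since there is more than one, each has its parent in $W_s\cap X$. At most $|W_s\cap X|$ of them are therefore heavy, and at least two are counted by $L(s)$. Thus $m(s)\le|Y_s|+L(s)/2$. □

**Claim 5.12** $\langle L\rangle\le\frac32\langle m\rangle+\frac{5\Delta}{\Gamma}\big(\langle W\rangle+\langle Y\rangle\big)$.

**Proof:** We treat slow and fast leaves separately.

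*Slow leaves.* By Lemma 5.7, a light node $u$ is the top of a slow leaf only at levels in $[\theta_u,\theta_u+h_u)$. These levels are below $(\Gamma+1)h_u$. By (1), the contribution of $u$ to $\langle L\rangle$ is at most

$$h_u\,\omega((\Gamma+1)h_u)\le\frac32\int_0^{h_u}\omega .$$

To bound the sum of these terms by $\frac32\langle m\rangle$, it suffices to show that for each $s$ at most $m(s)$ light nodes have $h_u>s$.

Arrange $U_s=\{u\in U:h_u>s\}$ as a forest, in which the parent of a member is its nearest proper $F$-ancestor in $U_s$. Suppose that a member $p$ has a child $u$ in this forest. The $F$-parent of $u$ has a heavy child $u'$ with $h_{u'}\ge h_u>s$. The nodes $u$ and $u'$ have the same proper ancestors in $F$, so $u'$ is also a child of $p$.

Thus every member with children has a heavy child. It follows that $U_s$ has no more light members than childless members. The sets $B_u$ of the childless members have disjoint cores, so they are disjoint by laminarity. They are $s$-tight by Lemma 5.9. Hence there are at most $m(s)$ of them.

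*Fast leaves.* A fast leaf of level $\theta$ meets a crossing hop with ends $x,y$, where $\lambda(x)\le\theta/\Gamma$. Charge the leaf to $y$. By (3),

$$\lambda(y)\le\theta<\lambda(y)+\frac{\lambda(y)}{\Gamma-1},\qquad\text{and so}\qquad\lambda(x)\le\frac{\lambda(y)}2 .$$

The leaf contains $y$ or a neighbor of $y$ in $T^*$, so at most $\Delta+1$ leaves are charged to $y$ at each level. The total weighted charge to $y$ is therefore at most

$$\frac{\Delta+1}{\Gamma-1}\,\lambda(y)\,\omega(2\lambda(y)).$$

On the other hand, Proposition 5.5 shows that $y\in W_s\cup Y_s$ for all $s\in[\lambda(y)/2,\lambda(y))$. So $y$ contributes at least $\frac12\lambda(y)\,\omega(\lambda(y)/2)$ to $\langle W\rangle+\langle Y\rangle$. The quotient of the two bounds is $2\cdot4^\varepsilon(\Delta+1)/(\Gamma-1)\le5\Delta/\Gamma$. □

**Claim 5.13** $\langle W\rangle\le3\langle L\rangle+3\Delta\langle Y\rangle$.

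**Proof:** Let $\theta<\rho/2$. The forest $F^\theta$ has at least $q+\sum_{w\in W_\theta}d(w)$ leaves. At most $|Z|+1$ of them are not ordinary. An ordinary leaf that is not critical has an exit with head in $W_\theta\cup Y_\theta$. The number of such leaves is at most

$$\sum_{w\in W_\theta}(d(w)-1)+(\Delta-1)|Y_\theta| .$$

Since $Z\subseteq Y_\theta$, at least $|W_\theta|-\Delta|Y_\theta|$ leaves are critical. By Lemma 5.7, the heavy ones among them have distinct parents in $W_\theta\setminus W_{2\theta}$. Hence

$$|W_{2\theta}|\le L(\theta)+\Delta|Y_\theta| .$$

The claim follows because $\langle W\rangle=2^{1+\varepsilon}\int_0^{\rho/2}|W_{2\theta}|\,\omega(\theta)\,d\theta$ and $2^{1+\varepsilon}\le3$. □

**Claim 5.14** $\langle Y\rangle\le\frac32A+\frac2\Gamma\langle W\rangle$.

**Proof:** The set $Z$ contributes at most $\rho|Z|$. A near outer node $y$ contributes at most $c(y)\,\omega(\lambda(y))$. If $\lambda(y)\le\Gamma D(y)$, this is at most $\frac32c(y)\,\omega(D(y))$ by (1). These terms together are at most $\frac32A$.

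To handle the remaining nodes, fix for each nonterminal of $T^*$ a child with least $D$. Following these choices from $y$ gives a path of cost $D(y)$ to a terminal. If $\lambda(y)>\Gamma D(y)$, assign $y$ to the first inner node $w$ on this path. Applying (2) along the path gives $\lambda(y)\le\lambda(w)+D(y)$. Consequently

$$D(y)<\frac{\lambda(w)}{\Gamma-1}\qquad\text{and}\qquad\lambda(y)\le2\lambda(w).$$

All nodes assigned to $w$ lie on the path of the highest one among them. Their total cost is thus at most $\lambda(w)/(\Gamma-1)$, and their total contribution is at most

$$\frac{\lambda(w)\,\omega(2\lambda(w))}{\Gamma-1}\le\frac2\Gamma\int_0^{\lambda(w)}\omega .$$

The integrals on the right, summed over all inner nodes $w$, equal $\langle W\rangle$. □

**Lemma 5.15** *We have $\langle L\rangle\le10\langle Y\rangle$, $\ \langle m\rangle\le6\langle Y\rangle$, $\ \langle W\rangle+\langle Y\rangle\le19\Delta\langle Y\rangle$, and $\langle Y\rangle\le2A$.*

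**Proof:** Claim 5.13 gives $\langle W\rangle+\langle Y\rangle\le3\langle L\rangle+4\Delta\langle Y\rangle$. Substitute this and Claim 5.11 into Claim 5.12. Using $\Gamma=100\Delta^2$ and $\Delta\ge2$, we obtain

$$\langle L\rangle\le\Big(\frac34+\frac3{40}\Big)\langle L\rangle+\Big(\frac32+\frac15\Big)\langle Y\rangle .$$

All the averages are finite, so the first bound follows. The second and third follow by substitution. Claim 5.14 now gives $\langle Y\rangle\le\frac32A+0.19\langle Y\rangle$, which implies the fourth. □

## 5.7 A Routing Argument

It remains to bound the number of components. Fix a level $\theta$. For each ordinary leaf that is not critical, choose a cheapest exit. This exit is not crossing, so its head is either in $W_\theta$ or an outer node of $Y_\theta$ with label greater than $\theta$.

We send one walk from the source into each root of $F^\theta$. The walks follow the tree arcs and jumps of Section 5.4 according to these rules.

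1. At a cluster that is not a leaf, continue to a fixed child.
2. At a leaf whose chosen exit has head $w\in W_\theta$, jump to $w$. At any other leaf, stop.
3. A node $w\in W_\theta$ can be entered by its tree arc and by at most $d(w)-1$ of the jumps in rule 2. It has at least $d(w)$ children that are not heavy leaves. Assign a distinct such child to each way of entering $w$, and continue to the assigned child.

Every arc continues at most one other arc, and an arc leaving the source continues none. The $q$ walks are therefore finite and arc-disjoint. A cluster has only one incoming arc, so it is visited at most once in total. No heavy leaf is visited.

Now classify the leaves at which the walks stop. At most $|Z|+1$ are not ordinary, and at most $L(\theta)$ are critical. At most $(\Delta-1)|Z|$ have a chosen exit with head in $Z$. Each remaining leaf has a chosen exit whose head is an outer node $v\in Y_\theta\setminus Z$. Let $j_v$ be the number of walks that stop at a leaf whose chosen exit has head $v$. Then

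$$q-1\le\Delta|Z|+L(\theta)+\sum_{v\in Y_\theta\setminus Z}j_v . \tag{4}$$

Let $H_v$ be the sum of $\eta(B)$ over all leaves $B$ visited by these $j_v$ walks. Extend each of the walks by a jump to $v$. They then form a flow of value $j_v\le d(v)$ and cost at most $H_v$ in the network for $\theta$ and $v$. If $j_v\ge2$, the corresponding spider move has ratio greater than $\rho$, so $c(v)+H_v>\rho(j_v-1)$. In all cases,

$$j_v\le1+\frac{c(v)+H_v}{\rho}. \tag{5}$$

Every $v\in Y_\theta\setminus Z$ is near. If $c(v)>\rho$, then $\omega(D(v))\ge1$. Separating these nodes from the others gives

$$\sum_{v\in Y_\theta\setminus Z}\Big(1+\frac{c(v)}\rho\Big)\le2|Y_\theta|+\frac A\rho . \tag{6}$$

The leaves counted in $\sum_vH_v$ are distinct, and each has an exit into $W_\theta\cup Y_\theta$. So there are at most $\Delta(|W_\theta|+|Y_\theta|)$ of them. By Lemma 5.9, at most $m(s)$ of them have $\eta(B)>s$. Integrate the first bound over $s<\rho/\Gamma$ and the second over $s\ge\rho/\Gamma$. In the second range $\omega(s)\ge2/3$ by (1), so

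$$\sum_vH_v\le\frac{\rho\Delta}\Gamma\big(|W_\theta|+|Y_\theta|\big)+\frac32\langle m\rangle . \tag{7}$$

Combining (4) through (7), we have for every level $\theta$

$$q-1\le\Delta|Z|+\frac A\rho+\frac{3\langle m\rangle}{2\rho}+L(\theta)+2|Y_\theta|+\frac\Delta\Gamma\big(|W_\theta|+|Y_\theta|\big).$$

Average this inequality over $\theta\in[0,\rho)$ with weight $\omega$. The total weight is $\rho/(1+\varepsilon)\ge2\rho/3$. By Lemma 5.15,

$$q-1\le\Delta|Z|+\frac A\rho+\frac3{2\rho}(6+10+2+1)\langle Y\rangle\le\Delta|Z|+\frac{58A}\rho .$$

This proves Lemma 5.2, and with it Theorem 3.2. □

# 6 Hardness Results

We use the following result.

**Theorem 6.1 (Trevisan [13])** *For every sufficiently large constant $B$, unless* P = NP, *minimum set cover with sets of size at most $B$ cannot be approximated in polynomial time within $\ln B-O(\ln\ln B)$.*

**Proof of Proposition 3.1:** We adapt the standard reduction from set cover (see [7]) so that the degrees stay small. Let the sets be $S_1,\dots,S_t$, each of size at most $B=\Delta-1$. Create a terminal of cost zero for each element. For each set, create a node of cost one adjacent to the terminals of its elements. Add a path $p_1,\dots,p_t$ of terminals of cost zero, and join $p_i$ to the node of $S_i$. Give every node the degree bound $\Delta$.

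A cover gives a feasible tree whose cost is the size of the cover: take the path and the chosen sets, and attach each element to one chosen set that contains it. Conversely, the set nodes of any Steiner tree form a cover, whatever the degrees of that tree. Theorem 6.1 now gives the claim. □

# 7 Concluding Remarks

Both guarantees for degree-constrained node-weighted Steiner trees can be made independent of the number of terminals. The cost ratio has the optimal order of growth in $\Delta$. We have not optimized its constant, which is far larger than the leading constant known without degree bounds [6].

Two questions remain open here. The first is whether additive error one is compatible with cost ratio $O(\log\Delta)$. Our proof uses the second spare unit of degree in Lemma 5.10, in Claim 5.13, and in the routing of Section 5.7.

The second concerns Steiner forests and proper functions, to which the result of [11] extends. Our analysis does not cover them. It requires every component to keep searching until a single tree remains, so that $D(v)$ can be measured to a fixed set of terminals.

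## References

[1] S. Angelopoulos, "The Node-Weighted Steiner Problem in Graphs of Restricted Node Weights," *Proc. 10th Scandinavian Workshop on Algorithm Theory (SWAT)*, 2006.

[2] S. Bhattacharya, E. Farokhnejad and H. Wang, "Additive One Approximation for Minimum Degree Spanning Tree: Breaking the $O(mn)$ Time Barrier," arXiv:2602.23448, 2026.

[3] K. Chaudhuri, S. Rao, S. Riesenfeld and K. Talwar, "What Would Edmonds Do? Augmenting Paths and Witnesses for Degree-Bounded MSTs," *Algorithmica*, Vol. 55, 2009.

[4] M. Fürer and B. Raghavachari, "Approximating the Minimum-Degree Steiner Tree to Within One of Optimal," *J. Algorithms*, Vol. 17, pp. 409–423, 1994.

[5] M. X. Goemans, "Minimum Bounded Degree Spanning Trees," *Proc. 47th IEEE Symposium on Foundations of Computer Science (FOCS)*, 2006.

[6] S. Guha and S. Khuller, "Improved Methods for Approximating Node Weighted Steiner Trees and Connected Dominating Sets," *Information and Computation*, Vol. 150, 1999.

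[7] P. Klein and R. Ravi, "A Nearly Best-Possible Approximation Algorithm for Node-Weighted Steiner Trees," *J. Algorithms*, Vol. 19, pp. 104–115, 1995.

[8] D. E. Knuth, "A Generalization of Dijkstra's Algorithm," *Information Processing Letters*, Vol. 6, 1977.

[9] L. C. Lau and M. Singh, "Additive Approximation for Bounded Degree Survivable Network Design," *SIAM J. Computing*, Vol. 42, 2013.

[10] L. C. Lau and H. Zhou, "A Unified Algorithm for Degree Bounded Survivable Network Design," *Mathematical Programming*, Vol. 154, 2015.

[11] R. Ravi, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Approximation Algorithms for Degree-Constrained Minimum-Cost Network-Design Problems," *Algorithmica*, Vol. 31, 2001.

[12] M. Singh and L. C. Lau, "Approximating Minimum Bounded Degree Spanning Trees to Within One of Optimal," *J. ACM*, Vol. 62, 2015.

[13] L. Trevisan, "Non-Approximability Results for Optimization Problems on Bounded Degree Instances," *Proc. 33rd ACM Symposium on Theory of Computing (STOC)*, 2001.

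[14] S. Win, "On a Connection Between the Existence of $k$-Trees and the Toughness of a Graph," *Graphs and Combinatorics*, Vol. 5, 1989.
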